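# Tight Additive Approximation for the Multiple Knapsack Problem with Grouped Items

Claude

*Autonomous unpublished manuscript*

In the multiple knapsack problem with grouped items, a group earns its reward only if all of its items are assigned to knapsacks. The problem has no constant-ratio approximation unless P = NP, and earlier algorithms with guarantees either exceed the capacities or restrict the instance. We give a deterministic polynomial time algorithm that respects all capacities and loses at most $O(\log^2 n)$ times the largest group reward, where $n$ is the number of items. Capacities, weights and groups are arbitrary. We also prove that losing only a small constant times $\log^2 n$ groups is NP-hard, even with equal capacities and unit rewards. The worst-case additive integrality gap of the configuration linear program, measured in largest rewards, is likewise $\Theta(\log^2 n)$.

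## 1 Introduction

This paper determines how closely the *Multiple Knapsack Problem with Grouped Items* (GMKP) can be approximated, in the additive sense, when no capacity may be exceeded. In GMKP the items come in groups. A group is rewarded when every one of its items is placed, possibly in different knapsacks. Groups of one item give the *Multiple Knapsack Problem* (MKP).

Castillo-Zunino and Keskinocak (2020) motivate GMKP by patient scheduling, with days as knapsacks and the sessions of a patient as a group. Their algorithms reach the optimal reward by using overtime. The excess is at most half of the largest capacity, or a third when capacities are equal, and it may occur in many knapsacks. For schedules without overtime they give a heuristic with no guarantee. This leaves a basic question: how many patients must an efficient algorithm give up, compared with the optimum, if overtime is forbidden?

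MKP has polynomial time approximation schemes (Chekuri and Khanna, 2005; Jansen, 2009). GMKP has no constant-ratio approximation unless P = NP, because deciding whether a single group fits is NP-hard. Chen and Zhang (2018) obtain constant ratios when capacities are equal and no group weighs more than $2/3$ of the total capacity. Adany et al. (2016) and Kulik et al. (2019) study related assignment problems, also with restrictions on the groups. The hardness of packing one group, however, only forces the loss of one reward.

We show that the answer is $\Theta(\log^2 n)$ groups. Our algorithm returns a capacity-feasible solution of any GMKP instance, with reward within $O(\log^2 n)\,p_{\max}$ of the optimum, where $p_{\max}$ is the largest reward. Unless P = NP, this is best possible up to a constant factor. To our knowledge, no polylogarithmic additive guarantee has been published for GMKP, or for MKP with arbitrary capacities.

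The closest results concern bin packing. Karmarkar and Karp (1982) use $O(\log^2 n)$ extra bins, and Hoberg and Rothvoss (2017) use $O(\log n)$. These bounds count identical bins, each of which may hold many items, so they do not bound the number of lost items or groups. Eisenbrand et al. (2013), building on the permutations of Newman et al. (2012), show that $\Omega(\log^2 n)$ extra bins are needed by a restricted class of rounding procedures. More recently, every additive constant was shown to be NP-hard for bin packing (OpenAI, 2026); see Doron-Arad (2026) and arXiv:2612.24601 for later work on its integrality gap. With groups, the squared logarithm is a barrier for every polynomial time algorithm, unless P = NP. Ideas taken from earlier work are credited where they are used.

The rest of the paper proceeds as follows. Section 2 defines GMKP and its configuration relaxation, and Section 3 summarizes the guarantees. Sections 4 and 5 develop group selection and item assignment, and Section 6 combines them. Section 7 proves the lower bounds. Section 8 treats special cases and a bi-criteria variant, and Section 9 concludes.

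## 2 GMKP Definition and Configuration LP Model

An instance has knapsacks $i\in M$ with rational capacities $c_i>0$, and items $j\in N$ with rational weights $0<w_j\le c_{\max}$. The items are partitioned into groups $G_l$, $l\in K$, with positive integer rewards $p_l$. We write $m=|M|$, $n=|N|\ge2$ and $k=|K|$.

A feasible solution selects some groups and assigns each of their items to one knapsack without exceeding any capacity. The largest total reward of a feasible solution is $v^*$. Only the $n$ largest knapsacks can matter, so we assume $m\le n$.

We use the parameters
$$g=\max_{l\in K}|G_l|,\qquad \rho=\frac{c_{\max}}{w_{\min}},\qquad \kappa=\min\bigl\{n,\max\{2,g,\rho\}\bigr\}.$$
The function $\log$ has base 2. For a multiset $Y$ of items and $s>0$, let $n_Y(s)$ be the number of items in $Y$ of weight at least $s$.

**Definition 1.** Let $\mathcal C_i$ be the family of item sets of total weight at most $c_i$. The configuration relaxation is
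$$
\begin{aligned}
\textbf{CLP-GMKP:}\qquad v^{LP}=\max\ &\sum_{l\in K}p_lz_l\\
\text{s.t. }&\sum_{C\in\mathcal C_i}x_{iC}\le1 && i\in M\\
&\sum_{i\in M}\ \sum_{C\in\mathcal C_i:\,j\in C}x_{iC}\ge z_l && l\in K,\ j\in G_l\\
&x\ge0,\quad 0\le z\le1 .
\end{aligned}
$$

Clearly $v^{LP}\ge v^*$. A *fractional packing* is a vector $x\ge0$ that satisfies the first family of constraints and has at most $m+n$ positive entries. For such a vector, put $n_x(s)=\sum_{i,C}x_{iC}\,n_C(s)$.

**Lemma 1.** *In polynomial time one can find a fractional packing $x$ and a vector $z\in[0,1]^K$ such that $p\cdot z>v^{LP}-1$ and*
$$\Bigl(1-\frac1n\Bigr)\sum_{l\in K}z_l\,n_{G_l}(s)\le n_x(s)\qquad\text{for all }s>0. \tag{1}$$

The proof is a standard use of approximate separation and is given in Appendix A.

## 3 Additive Approximation Definition and Guarantees

**Definition 2.** An algorithm for GMKP is a **$\Delta$-additive approximation algorithm** if it always returns a feasible solution of reward at least $v^*-\Delta\,p_{\max}$.

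With unit rewards, $\Delta$ is the number of groups lost. Like the algorithms of Castillo-Zunino and Keskinocak (2020), ours has two steps.

**Group selection:** The vector $z$ is rounded so that, for every $s$, the number of selected items of weight at least $s$ does not increase. This step does not use the capacities.

**Item assignment:** The fractional packing is rounded so that only a few selected items remain unassigned. Their groups are then removed.

Table 1 lists the results.

**Table 1: Summary of guarantees. The lower bounds assume P ≠ NP and hold for equal capacities and unit rewards.**

| Setting | Quantity | Algorithm | Lower bound |
|---|---|---|---|
| General case | $\Delta$ | $O(\log^2n)$ | $\Omega(\log^2n)$ |
| $g,\rho\le\kappa_0$, for fixed $\kappa_0\ge120$ | $\Delta$ | $O(\log n\log\kappa_0)$ | $\Omega(\log n\log\kappa_0)$ |
| Reward at least $v^*$, with $\rho\le9$ and $g\le g_0$, for fixed $g_0\ge120$ | items that do not fit | $O(g_0\log n)$ | $\Omega(g_0\log n)$ |

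## 4 LP Based Group Selection

The next lemma adapts the geometric grouping of Karmarkar and Karp (1982) to group variables.

**Lemma 2.** *Given $z\in[0,1]^K$, one can find in polynomial time $z^a\in\{0,1\}^K$ such that*
$$\sum_l z^a_l\,n_{G_l}(s)\le\sum_l z_l\,n_{G_l}(s)\qquad\text{for all }s>0$$
*and $p\cdot z^a\ge p\cdot z-O(\log(2g)\log(2k))\,p_{\max}$.*

*Proof of Lemma 2:* Let $L=32\lceil\log(2g)\rceil$, so that $\ln(1+Lg)\le L/8$. We describe a round that at least halves the number $F$ of fractional coordinates, increases none of the sums in the statement, and loses at most $(L+2)p_{\max}$. At most $\log(2k)$ rounds are then needed.

If $F<L$, or if the fractional coordinates sum to less than 1, set them all to zero.

Otherwise, sort the items of the fractional groups by non-increasing weight. Let $a_l(t)$ be the number of items of group $l$ among the first $t$, and let $b(t)=\sum_lz_la_l(t)$. It suffices to ensure that no $b(t)$ increases.

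Let $t_0$ be the first index at which the groups with $a_l(t_0)>0$ have total $z$-value at least 1. This total is less than 2. Fix these groups to zero, and divide the other fractional coordinates by $1+\theta$, where $\theta=L/F\le1$. The reward falls by at most $(L+2)p_{\max}$. The new sums $b'(t)$ satisfy
$$1+(1+\theta)\,b'(t)\le b(t)\qquad\text{for }t\ge t_0. \tag{2}$$

Partition the indices $t>t_0$ into classes according to the value of $\lfloor\log_{1+\theta}(1+\theta b'(t))\rfloor$. Since $b'(t)\le gF$, the number of classes is at most
$$1+\frac{2\ln(1+Lg)}{\theta}\le1+\frac F4\le\frac F2 .$$
Now maximize the reward over the remaining fractional coordinates, each in $[0,1]$, subject to $\sum_lz_la_l(t')\le b'(t')$ for the last index $t'$ of each class. The current vector is feasible. An optimal vertex has at most $F/2$ fractional coordinates.

At this vertex the sums for $t\le t_0$ are zero. For $t>t_0$, let $t'$ be the last index in the class of $t$. Then $1+\theta b'(t')<(1+\theta)(1+\theta b'(t))$. By monotonicity of $a_l$ and (2),
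$$\sum_lz_la_l(t)\le b'(t')<1+(1+\theta)\,b'(t)\le b(t).\qquad\square$$

## 5 Halving Based Item Assignment

Following Lovász et al. (1986), we round a fractional packing one binary digit at a time. The main task is therefore the following: given a packing into two copies of every knapsack, pack about half of its items into one copy.

### 5.1 Rounding Along a Line

The first tool is a version of the linear algebra argument used for permutations by Bohus (1990) and Eisenbrand et al. (2013). All measures below are rational and finitely supported.

**Lemma 3.** *Let $y\in[0,1]^V$, and fix disjoint subsets of $V$, called parts, on each of which $y$ has an integer sum. For each $v\in V$, let $\mu_v$ be a signed measure on a linearly ordered set, with total absolute mass at most $\tau$. In polynomial time one can find $y'\in\{0,1\}^V$ with the same sum as $y$ on each part and*
$$\Bigl|\sum_{v\in V}(y'_v-y_v)\,\mu_v(I)\Bigr|=O\bigl(\tau\log(2|V|)\bigr)\qquad\text{for every interval }I .$$
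*One can also ensure that a given linear objective does not decrease.*

*Proof of Lemma 3:* Suppose $F$ coordinates are fractional, and keep the others fixed. Let $\nu$ be the sum of $|\mu_v|$ over the fractional coordinates. Scan the support of $\nu$ in order, and close a block as soon as its $\nu$-mass exceeds $4\tau$. Fewer than $F/4$ blocks are closed.

A part that contains a fractional coordinate contains at least two, so there are at most $F/2$ such parts. Require that the sum on each such part, and the value of $\sum_vy_v\mu_v$ on each closed block, stay unchanged. Move to a vertex of this polytope that maximizes the objective. It has fewer than $3F/4$ fractional coordinates.

Every prefix of the support consists of closed blocks and a set of $\nu$-mass at most $4\tau$. So the value of any interval changes by at most $8\tau$. After $O(\log(2|V|))$ repetitions the vector is integral. $\square$

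### 5.2 Cells, Pieces and Tilings

Suppose that all weights are at most 1, and consider one packed knapsack of capacity $c$. Lay its items consecutively in $[0,c]$. For $a=0,\dots,\lceil c\rceil$, let $e_a$ be the largest point of $[0,\min\{a,c\}]$ that is not interior to an item. Then $a-1<e_a\le a$.

We use the following terms.

- The intervals $[e_{a-1},e_a]$ are the *cells*. Their sizes are less than 2 and add up to $c$. Each item lies in exactly one cell.
- A *run* is a sequence of consecutive cells. The total size of a run of $q$ cells differs from $q$ by less than 1.
- An *$h$-piece* is a list of $8^h$ distinct cells formed by concatenating at most three runs. Its size differs from $8^h$ by less than 3. For $h\ge1$, cutting the list into eight equal sublists gives its *children*, which are $(h-1)$-pieces.
- A *tiling* of a set $B$ of cells by $h$-pieces gives nonnegative weights to $h$-pieces inside $B$, so that each cell of $B$ is covered with total weight 1. Its total mass is $|B|/8^h$. A tiling with integer weights is a partition.
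- A run of $q$ cells has *level* $h\ge1$ if $4\cdot8^h\le q<32\cdot8^h$, and level 0 if $q<32$.

Pieces of one level have nearly the same size, so exchanging them between knapsacks is cheap. The difficulty is that a knapsack of arbitrary capacity needs pieces of many levels. Choosing between its two copies would then disturb all levels at once. The next identity replaces that choice by a sequence of choices, each of which affects only two levels.

**Lemma 4.** *Let $B$ be a run of level $h\ge1$. It can be divided into a first run $B_1$, a middle run $B_0$ and a last run $B_2$, where $B_1$ and $B_2$ have the same number of cells and level $h-1$, with the following property. For $j=1,2$ there is an average $T_j(B)$ of $|B_0|$ partitions of $B\setminus B_j$ into $h$-pieces, such that*
$$T_1(B)+T_2(B)=P(B)+P^0(B), \tag{3}$$
*where $P(B)$ and $P^0(B)$ are tilings of $B$ and $B_0$, respectively, by $h$-pieces.*

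*Proof of Lemma 4:* Put $t=8^h$ and $q=|B|$. Let $r$ be the integer in $[t/2,3t/2)$ that is congruent to $q$ modulo $t$. Give $B_1$ and $B_2$ exactly $r$ cells each. Both have level $h-1$, and $B_0$ has $q_0=q-2r>t$ cells.

For $u=1,\dots,q_0$, list $B_0$ cyclically from its $u$-th cell, and append $B_{3-j}$. This list consists of at most three runs, and its length $q-r$ is divisible by $t$. Cutting it after every $t$ entries partitions $B\setminus B_j$ into $h$-pieces. Let $T_j(B)$ be the average of these $q_0$ partitions.

Let $P^0(B)$ give weight $1/t$ to each of the $q_0$ cyclic arcs of $t$ cells in $B_0$. This is a tiling of $B_0$.

The first $\lfloor q_0/t\rfloor\ge1$ pieces of each partition are such arcs. Hence every arc has weight at least $2\lfloor q_0/t\rfloor/q_0\ge1/t$ in $T_1(B)+T_2(B)$. It follows that $P(B)=T_1(B)+T_2(B)-P^0(B)$ is nonnegative. It covers every cell of $B$ with weight exactly 1. $\square$

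For a run $B$ of level 0, let $P(B)$ be its partition into single cells.

### 5.3 From Two Copies to One

**Lemma 5.** *Suppose that all weights are at most 1 and all capacities are at most an integer $U$. Let a multiset $Y$ be packed into two copies of each knapsack. Let $Z$ be a multiset with $n_Z(s)\le n_Y(s)/2$ for all $s>0$. Then one can pack $Z$ into one copy of each knapsack, except for items of total weight*
$$O\bigl(\log(2U)\cdot\log(2mU+|Y|)\bigr).$$
*The running time is polynomial in $U$ and the input length.*

*Proof of Lemma 5:* Divide both copies of each knapsack into cells. Let $H_i$ be the level of a run of $\lceil c_i\rceil$ cells, and let $H=\max_iH_i\le\log U$.

Label each piece by its level and its size, and order the labels lexicographically. A tiling then defines a measure on labels, and the labels of level $h$ and size at least $s$ form an interval.

**Step 1: Choosing runs.** We process the levels $h=H,\dots,0$. At level $h$, each knapsack with $H_i\ge h$ has a pair of runs of level $h$ with equally many cells. For $h=H_i$ these are its two copies. We choose one run $B_i^h$ and reject the other run $\bar B_i^h$, by a rule given below. If $h\ge1$, the next pair consists of the first and last runs of $B_i^h$ from Lemma 4.

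For $h\ge1$, let $j\in\{1,2\}$ be the index with $B_i^{h-1}=(B_i^h)_j$, and define
$$A_i^h=T_j(B_i^h),\qquad R_i^h=\tfrac12P^0(B_i^h)+\tfrac12P(\bar B_i^h).$$
For $h=0$ define
$$A_i^0=P(B_i^0),\qquad R_i^0=\tfrac12P(B_i^0)+\tfrac12P(\bar B_i^0).$$

The measures $A_i^h$ describe the room in knapsack $i$: together they tile the chosen copy $B_i^{H_i}$. The measures $R_i^h$ describe what must be packed. The rejected runs, the middle runs of the chosen runs, and $B_i^0$ partition the cells of both copies. Therefore $R=\sum_{i,h}R_i^h$ covers every cell with weight exactly $1/2$.

By (3),
$$A_i^h-R_i^h=\tfrac12\bigl(P(B_i^h)-P(\bar B_i^h)\bigr)+\tfrac12\bigl(T_j(B_i^h)-T_{3-j}(B_i^h)\bigr), \tag{4}$$
where the second term is absent for $h=0$. Both terms have total mass zero. The choice at level $h$ determines the sign of the first term at level $h$, and of the second term at level $h+1$.

We now make the choices at level $h$. Let $(B,B')$ be the pair of knapsack $i$, with $B$ the first run if $h<H_i$. Put
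$$\mu_i=P(B)-P(B')+T_1(B_i^{h+1})-T_2(B_i^{h+1}),$$
omitting the last two terms if $h=H_i$. Its absolute mass is less than 128. Apply Lemma 3 with all $y_i=1/2$ and no parts, and choose $B$ exactly when $y_i'=1$. The two terms of (4) determined by this choice add up to $(y'_i-1/2)\mu_i$.

Each level is affected by at most two of these roundings. Write $A^h=\sum_iA_i^h$ and $R^h=\sum_iR_i^h$. For all $h$ and $s$ we obtain
$$A^h\text{ and }R^h\text{ have equal mass,}\qquad \bigl|(A^h-R^h)(\text{size}\ge s)\bigr|=O(\log(2m)). \tag{5}$$

**Step 2: Choosing cuts.** We introduce operations that *offer* and *request* spaces, where each space has a level and a size. This follows the one-cut model of Dyckhoff (1981). Related devices are the containers of Hoberg and Rothvoss (2017) and the reduction to three items per bin of Doron-Arad (2026). Each operation has a fractional value.

(a) For $1\le h\le H_i$, the tiling $A_i^h$ is an average of partitions. Each partition is an operation, whose value is its coefficient in the average. It offers one level-$h$ space for each of its pieces, with the size of that piece. In addition, the cells of $B_i^0$ are always offered as level-0 spaces.

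(b) Take a piece $X$ with $R(X)>0$. For $X$ and each of its descendants, provided its level $h$ is at least 1, create an operation of value $R(X)$. It requests a level-$h$ space of that piece's size. It offers eight level-$(h-1)$ spaces with the sizes of the children.

(c) Take a cell with items of weights $\omega_1,\dots,\omega_r$. For $a=1,\dots,r-1$, create an operation of value $1/2$. It requests a level-0 space of size $\omega_a+\dots+\omega_r$. It offers level-0 spaces of sizes $\omega_a$ and $\omega_{a+1}+\dots+\omega_r$.

Finally, each item of $Z$ requests a level-0 space of its own weight.

At a level $h\ge1$, the offers and requests of descendants in (b) cancel. So the fractional offers minus the fractional requests equal $A^h-R^h$.

At level 0, the offers from (a) and (b) equal $A^0-R^0$ plus weight $1/2$ on every cell. A cell is at least as large as the total weight of its items, and the operations (c) exchange that total for the individual weights. Hence, among spaces of size at least $s$, the offers minus the requests are at least
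$$(A^0-R^0)(\text{size}\ge s)+\tfrac12n_Y(s)-n_Z(s)\ \ge\ (A^0-R^0)(\text{size}\ge s).$$

Apply Lemma 3 to the operations, with offers counted positively and requests negatively. Each operation has absolute mass at most 32, and their number is polynomial in $mU+|Y|$. The parts are as follows.

- The operations (a) for one pair $(i,h)$ form a part with sum 1.
- The operations (b) that request level $h$ form a part. Its sum is $\sum_{h'\ge h}8^{h'-h}\operatorname{mass}(R^{h'})$. This is an integer by (5), since each $A^{h'}$ has integer mass.

For some positive integer $E=O(\log(2mU+|Y|))$, the chosen operations have three properties.

1. The spaces offered by knapsack $i$ through (a) have total size $c_i$.
2. At every level, and for every $s$, the requests of size at least $s$ outnumber the offered spaces of size at least $s$ by at most $E$.
3. At every level $h\ge1$, there are exactly as many offered spaces as requests.

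Property 1 holds because the chosen pieces partition one copy. Properties 2 and 3 follow from (5), Lemma 3 and the preserved sums on the parts.

**Step 3: Assigning items.** At each level, sort the requests and the spaces by non-increasing size. For $a>E$, give the $a$-th request the $(a-E)$-th space. By property 2, this space exists and is large enough.

At level 0, leave the remaining requests unserved. At each level $h\ge1$, give them the remaining spaces, which is possible by property 3. Call these matches *exceptional*. There are at most $HE$ of them. In each one, the request exceeds the space by less than 6.

Starting from an item of $Z$, pass to the space that serves it, then to the request of the operation that offered this space, and so on. Passing through an operation (b) raises the level. Passing through an operation (c) strictly raises the size within level 0. So the sequence ends either at a knapsack or at an unserved request. In the first case, assign the item to that knapsack.

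The spaces offered by an operation (b) or (c) add up to its request. By induction, the items that reach an unserved request weigh no more than that request, which is less than 2. Likewise, by property 1, the load of knapsack $i$ is at most $c_i+6E_i$, where $E_i$ counts the exceptional matches leading to it.

From each overloaded knapsack, remove items until it is feasible. This removes weight at most $6E_i+1\le7E_i$. The total unassigned weight is at most $(7H+2)E$. $\square$

### 5.4 Rounding a Fractional Packing

**Lemma 6.** *Let $x$ be a fractional packing, let $E_0\ge0$, and let $Z\subseteq N$ satisfy $n_Z(s)\le n_x(s)+E_0$ for all $s>0$. In polynomial time one can feasibly assign all but $E_0+O(\log n\log\kappa)$ items of $Z$.*

*Proof of Lemma 6:* Let $2^J$ be the least power of two that is at least $(m+n)n$. Take $2^J$ copies of each knapsack $i$, and fill $\lfloor2^Jx_{iC}\rfloor$ of them with copies of $C$. The packed multiset $Y_J$ has $n^{O(1)}$ items, and
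$$n_{Y_J}(s)\ge2^J\,(n_x(s)-1).$$
Put $U=\min\{\lceil\rho\rceil,2^Jmn\}$. Let $\Gamma=O(\log n\log\kappa)$ be an integer that bounds the loss in Lemma 5 for this $U$ and for all multisets with at most $|Y_J|$ items.

We claim that a packing of such a multiset $Y$ into two copies of a family of at most $2^Jm$ knapsacks yields a packing of some $Y'\subseteq Y$ into one copy, with
$$n_{Y'}(s)\ge\tfrac12n_Y(s)-(3\Gamma+2)\qquad\text{for all }s>0. \tag{6}$$
Here $\Gamma$ is taken for $2^Jm=n^{O(1)}$ knapsacks, which does not change its order.

Let $Z'$ consist of the second, fourth, sixth, … heaviest items of $Y$. Then $n_{Z'}(s)=\lfloor n_Y(s)/2\rfloor$. Let $Y'$ be $Z'$ without its $3\Gamma+1$ heaviest items, which we call *placeholders*. Then (6) holds, and it remains to pack $Y'$ when it is nonempty.

Let $\omega$ be the weight of the lightest placeholder. Replace every weight $w$ by $\min\{w/\omega,1\}$, and every capacity $c$ by $\min\{c/\omega,|Y|\}\le U$. The packing of $Y$ stays feasible, and $n_{Z'}\le n_Y/2$ still holds. Lemma 5 packs $Z'$ except for weight at most $\Gamma$.

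Each placeholder now weighs 1, so at least $2\Gamma+1$ of them are packed. Remove all placeholders. Put the unassigned items of $Y'$ into the freed unit spaces by next fit. Any two consecutive spaces used receive total weight more than 1, so $2\Gamma+1$ spaces suffice. The items of $Y'$ were only rescaled, so the packing is feasible for the original weights. This proves the claim.

Apply the claim $J$ times, starting from $Y_J$. We obtain a multiset $Y_0$ packed into the original knapsacks. Earlier losses are halved at every later step, so
$$n_{Y_0}(s)\ge n_x(s)-1-2(3\Gamma+2)\ge n_Z(s)-E_1,\qquad E_1=\lceil E_0\rceil+6\Gamma+5 .$$
For each $a>E_1$, the $a$-th heaviest item of $Z$ can take the place of the $(a-E_1)$-th heaviest item of $Y_0$. $\square$

## 6 Additive Approximation Algorithm for GMKP

> **Algorithm 1: Additive approximation algorithm for GMKP**
>
> **Input:** GMKP instance. **Output:** Feasible solution.
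>
> **Group selection:**
> 1. Compute $(x,z)$ by Lemma 1.
> 2. Apply Lemma 2 to $(1-1/n)z$, and get $z^a$.
>
> **Item assignment:**
>
> 3. Let $Z$ be the union of the groups with $z^a_l=1$. Assign $Z$ by Lemma 6, with $E_0=0$.
> 4. Remove every selected group that has an unassigned item, and return the rest.

**Theorem 1.** *Algorithm 1 (i) returns a feasible solution of reward at least*
$$v^{LP}-O(\log n\log\kappa)\,p_{\max},$$
*and so is an $O(\log^2n)$-additive approximation algorithm, and (ii) is deterministic and runs in polynomial time. (iii) Unless P = NP, the bound $O(\log^2n)$ is best possible among polynomial time algorithms, up to a constant factor.*

*Proof of Theorem 1:* (i) By (1) and Lemma 2, $n_Z(s)\le n_x(s)$ for all $s$, so Lemma 6 applies. After line 4 every remaining group is completely assigned, so the solution is feasible.

Line 1 loses less than $1\le p_{\max}$. Scaling $z$ loses at most $kp_{\max}/n\le p_{\max}$. Since $g\le\kappa$, Lemma 2 loses $O(\log n\log\kappa)\,p_{\max}$. Line 4 removes at most one group for each of the $O(\log n\log\kappa)$ unassigned items. Finally, $v^{LP}\ge v^*$ and $\kappa\le n$.

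(ii) Each step is deterministic. Lemma 5 is called $O(\log n)$ times, with polynomially many items and knapsacks and with $U=n^{O(1)}$. In Lemmas 2 and 3, each round adds only polynomially many bits to a common denominator of the current vector.

(iii) See Theorem 2 in Section 7. $\square$

## 7 Tight Instances of GMKP

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that the following hold on instances with equal capacities, unit rewards and polynomially bounded integer weights.*

*(i) Unless P = NP, there is no polynomial time $(\varepsilon_0\log^2n)$-additive approximation algorithm.*

*(ii) Fix $\kappa_0\ge120$. Unless P = NP, there is no polynomial time $(\varepsilon_0\log n\log\kappa_0)$-additive approximation algorithm for instances with $g,\rho\le\kappa_0$.*

*(iii) There are arbitrarily large instances with $v^{LP}-v^*\ge\varepsilon_0\log^2n$.*

One logarithm comes from a system of inequalities on a line. The other comes from placing copies of this system at many weight scales.

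### 7.1 A System of Inequalities on a Line

Satisfiability is NP-complete when each clause has two or three literals and each variable occurs at most three times (Tovey, 1984). Fix such a formula with $\nu$ variables, and an integer $D\ge1$. A *signed interval* is the indicator function of an interval, or its negative.

The gadget below uses the non-two-colorable hypergraph of Pálvölgyi (2010). The competing trees of OpenAI (2026) force a binary choice in bin packing in a similar way. For us it is important that the size is only exponential in $D$.

**Lemma 7.** *One can construct positions $\pi=1,\dots,Q$ and a function*
$$\Psi_y(\pi)=\varphi_0(\pi)+\sum_{v\in V}y_v\,\varphi_v(\pi),$$
*with $Q,|V|=O(\nu4^D)$, in time polynomial in $\nu4^D$. Each $\varphi_v$ is a sum of at most five signed intervals, and $\varphi_0$ is a sum of $a=O(\nu D)$ signed intervals. Moreover:*

*(i) If the formula is satisfiable, then $\Psi_y\le0$ for some $y\in\{0,1\}^V$.*

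*(ii) If it is unsatisfiable, then $\max_\pi\Psi_y(\pi)\ge D/4$ for every $y\in\{0,1\}^V$.*

*(iii) If every $y_v$ equals $1/2$, then $\Psi_y\le0$.*

*Proof of Lemma 7:* Call a binary string *inner* if it has fewer than $D$ zeros and fewer than $D$ ones. A *1-terminal* is an inner string followed by a 1, with $D$ ones in total. A *0-terminal* is defined symmetrically. There are fewer than $4^D$ such strings altogether.

For each Boolean variable $X$, create a coordinate $y_{X,\sigma}$ for every inner string $\sigma$. Create $D$ further coordinates, and denote their sum by $t_X$.

For each $X$, list a position $(X,\tau)$ for every 1-terminal $\tau$ in lexicographic order, and then for every 0-terminal in lexicographic order. At the end, add one position for each clause. Define
$$
\begin{aligned}
\Psi_y(X,\tau)&=\sum_{\sigma:\ \sigma1\text{ is a prefix of }\tau}y_{X,\sigma}\;-\;t_X&&\text{for a 1-terminal }\tau,\\
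\Psi_y(X,\tau)&=t_X-\sum_{\sigma:\ \sigma0\text{ is a prefix of }\tau}y_{X,\sigma}&&\text{for a 0-terminal }\tau,\\
\Psi_y(C)&=D-\sum_{X\in C}t_X-\sum_{\neg X\in C}(D-t_X)&&\text{for a clause }C.
\end{aligned}
$$
Each sum over $\sigma$ has exactly $D$ terms.

Terminals of one kind with a common prefix are consecutive. So the coefficient of $y_{X,\sigma}$ is a sum of two signed intervals. The coefficient of a coordinate counted in $t_X$ uses two intervals of terminals and at most three clause positions. The constant term lies in $[-2D,D]$ at each clause and is zero elsewhere.

(i) Give all coordinates of $X$ the value of $X$ in a satisfying assignment. The first two expressions vanish, and the third is at most zero.

(ii) Suppose $\Psi_y<D/4$ everywhere. For each $X$, start at the empty string and repeatedly extend $\sigma$ by the symbol $y_{X,\sigma}$, until a terminal is reached.

At a 1-terminal the sum over $\sigma$ is $D$, so $t_X>3D/4$; set $X$ true. At a 0-terminal the sum is 0, so $t_X<D/4$; set $X$ false. Some clause $C$ is false under this assignment. It has $\Psi_y(C)>D-3D/4=D/4$, a contradiction.

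(iii) The first two expressions vanish. The third is at most zero because each clause has at least two literals. $\square$

### 7.2 Encoding the System at Many Scales

For an integer *offset* $\delta\in[-Q,Q]$, let $\chi_\pi(\delta)$ equal 1 if $\delta\ge\pi$, equal $-1$ if $\delta\le-\pi$, and equal 0 otherwise. This function of $\delta$ is odd and non-decreasing.

The indicator of $\alpha<\pi\le\beta$ equals $\chi_\pi(\beta)+\chi_\pi(-\alpha)$. Negating both offsets gives its negative. After padding with zeros, we therefore have
$$\varphi_v(\pi)=\sum_{\delta\in\mathcal O_v}\chi_\pi(\delta),\qquad \varphi_0(\pi)=\sum_{\delta\in\mathcal O_0}\chi_\pi(\delta),$$
for multisets of offsets with $|\mathcal O_v|=10$ and $|\mathcal O_0|=2a$.

Fix an integer $S\ge1$. We stack $S$ scaled copies with growing multiplicities, as Eisenbrand et al. (2013) do in their lower bound for restricted rounding. Put $b_s=3^{-s}$. Each scale $s=1,\dots,S$ has the following groups, all of reward 1:

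- one *variable group* for each $v\in V$, with offsets $\mathcal O_v$;
- $|V|$ *neutral groups*, each with ten zero offsets;
- $2a$ *fixed groups*, each with one offset of $\mathcal O_0$;
- $m_s=12^s(5|V|+a)$ *blockers*, each a group consisting of one item of weight $1-b_s$.

Each offset $\delta$ of a group stands for $12^s$ items of weight $b_s/2+\epsilon\delta$. We call these the *items of scale $s$*. Here $\epsilon=3^{-S}/(8Qn)$, and $n=O(12^S4^D\nu)$ is the total number of items.

Items of scale $s$ weigh more than $b_s/3$ and less than $2b_s/3$. There are $m=\sum_sm_s$ knapsacks of capacity 1. Multiplying by $1/\epsilon$ makes all weights and capacities integers bounded by a polynomial in $n$. Put
$$W=m+S\,(|V|+2a).$$

**Lemma 8.** *(i) If the formula is satisfiable, then $v^*\ge W$. (ii) If it is unsatisfiable, then $v^*\le W-(SD-12)/120$. (iii) In both cases, $v^{LP}\ge W$.*

*Proof of Lemma 8:* (i) Take a binary $y$ with $\Psi_y\le0$. At each scale select the variable groups with $y_v=1$, and enough neutral groups to reach $|V|$ groups. Select also all fixed groups and all blockers. The reward is $W$.

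At one scale, the $10|V|+2a$ selected offsets satisfy $\sum_\delta\chi_\pi(\delta)\le0$ for every $\pi$. In other words, there are no more offsets $\ge\pi$ than offsets $\le-\pi$. So the $j$-th largest positive offset can be paired with the $j$-th most negative one, with sum at most zero. Pair the remaining offsets, which are all nonpositive, arbitrarily.

This gives $m_s$ pairs of items of scale $s$. Each pair weighs at most $b_s$ and fits next to a blocker of scale $s$.

(ii) Fix a feasible solution, and write its reward as $W-\Lambda$. Let $d$ be the number of unselected blockers. At scale $s$, let $d_s$ be the number of unselected fixed groups, and let $k_s$ be the number of selected variable and neutral groups.

Put $\lambda_s=10(|V|-k_s)+d_s$, which may be negative. The solution contains $2m_s-12^s\lambda_s$ items of scale $s$, and
$$10\Lambda=10d+\sum_s(\lambda_s+9d_s). \tag{7}$$

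Fix a scale $s$. Apply Lemma 7(ii) to the selected variable groups of this scale. It gives a position $\pi$ such that $\chi_\pi$, summed over the selected items of scale $s$, is at least $12^s(D/4-d_s)$.

Give each item a value as follows.

- An item of scale $r<s$ has value twice its weight.
- An item of scale $s$ with offset $\delta$ has value $b_s(1+\chi_\pi(\delta))/2$.
- Blockers and items of later scales have value 0.

No value exceeds twice the weight. We bound the value in each knapsack.

- A knapsack with a blocker of scale $r<s$ has value at most $2b_r$.
- A knapsack with a blocker of scale $s$ holds no item of an earlier scale, and at most two items of scale $s$. If it holds two, their offsets satisfy $\delta+\delta'\le0$, so $\chi_\pi(\delta)+\chi_\pi(\delta')\le0$. In all cases its value is at most $b_s$.
- A knapsack with a blocker of a later scale has value 0.
- Two blockers never fit together, so exactly $d$ knapsacks have no blocker. Each has value at most 2.

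Since $2\epsilon Qn\le1$ and $12^rb_r=4^r$, adding these bounds gives
$$\sum_{r<s}(2b_rm_r-4^r\lambda_r)-1+b_sm_s+\frac{4^s}{2}\Bigl(\frac D4-d_s-\lambda_s\Bigr)\le\sum_{r<s}2b_rm_r+b_sm_s+2d .$$
Equivalently,
$$\frac D4\le\lambda_s+d_s+2\sum_{r<s}4^{r-s}\lambda_r+4^{-s}(4d+2). \tag{8}$$

Define multipliers $\xi_S,\dots,\xi_1$ by
$$\xi_r=1-2\sum_{s>r}4^{r-s}\xi_s .$$
By induction they all lie in $[1/3,1]$. Multiply (8) by $\xi_s$ and sum over $s$. Every $\lambda_r$ receives coefficient exactly 1. Using (7), we get
$$\frac{SD}{12}\le\sum_s(\lambda_s+d_s)+\frac{4d+2}{3}\le10\Lambda+1 .$$

(iii) For each offset of each variable or neutral group, divide its $12^s$ items into two equal halves. By Lemma 7(iii) and the pairing argument in (i), the first halves can be packed together with all fixed groups and blockers. The same holds for the second halves.

The average of these two packings is feasible in CLP-GMKP, with $z_l=1/2$ for variable and neutral groups and $z_l=1$ for the others. Its reward is $W$. $\square$

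*Proof of Theorem 2:* (i) Take $S=D=\lceil\log\nu\rceil$. The construction takes polynomial time, and $\log n=O(D)$. For large $\nu$, the gap in Lemma 8 is $\Omega(\log^2n)$. An algorithm with a smaller additive error would decide satisfiability.

(ii) Take $D=\lceil\log\nu\rceil$, and let $S\ge1$ be the largest integer with $10\cdot12^S\le\kappa_0$. Then $g=10\cdot12^S\le\kappa_0$ and $\rho<3^{S+1}\le\kappa_0$. For large $\nu$ we have $\log n=O(D)$, with an absolute constant. The gap is $\Omega(SD)=\Omega(\log n\log\kappa_0)$.

(iii) Fix one unsatisfiable formula, let $S=D\to\infty$, and use Lemma 8(ii) and (iii). $\square$

## 8 Special Cases and a Bi-Criteria Variant

### 8.1 Multiple Knapsack and Small Rewards

**Corollary 1.** *(i) MKP with arbitrary capacities has a polynomial time $O(\log^2n)$-additive approximation algorithm. (ii) There is an absolute constant $C$ such that, for every $\varepsilon>0$, Algorithm 1 achieves reward at least $(1-\varepsilon)v^*$ on every GMKP instance with $p_{\max}\le\varepsilon v^*/(C\log^2n)$.*

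*Proof of Corollary 1:* Both statements follow from Theorem 1, the first with $g=1$. $\square$

### 8.2 Optimal Reward with Few Excess Items

The bi-criteria model of Castillo-Zunino and Keskinocak (2020) requires reward at least $v^*$ and bounds the excess in each knapsack. Our rounding bounds the excess over all knapsacks together. Say that an assignment has *excess at most $e$* if removing at most $e$ items makes it respect all capacities. The total exceeded capacity is then at most $e\,w_{\max}$.

**Theorem 3.** *(i) In polynomial time one can select groups of total reward at least $v^*$, and assign all their items with excess $O((g+\log\kappa)\log n)$.*

*(ii) There is an absolute constant $\varepsilon_1>0$ with the following property. For every fixed $g_0\ge120$, unless P = NP, no polynomial time algorithm guarantees reward at least $v^*$ and excess at most $\varepsilon_1g_0\log n$ on instances with equal capacities, unit rewards, $g\le g_0$ and $\rho\le9$.*

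*Proof of Theorem 3:* (i) Take $(x,z)$ from Lemma 1. By (1), $\sum_lz_ln_{G_l}(s)\le n_x(s)+1$.

Apply Lemma 3 to $z$, with objective $p$, no parts, and $\mu_l$ the counting measure of the weights in $G_l$. The resulting reward is an integer greater than $v^*-1$, so it is at least $v^*$. The selected items satisfy the hypothesis of Lemma 6 with $E_0=O(g\log n)$. Assign them by that lemma, and place the remaining items arbitrarily.

(ii) Use the construction of Section 7.2 with $S=1$ and $D=\lceil\log\nu\rceil$, but replace the multiplicity 12 by $12q$, where $q=\lfloor g_0/120\rfloor$. Then $g\le g_0$ and $\rho<9$. A satisfiable formula again gives $v^*\ge W$.

Suppose the formula is unsatisfiable, and consider an assignment of reward at least $W$ and excess at most $e$. Use the values from the proof of Lemma 8(ii). Each removed item either has value at most 2, or is a blocker, whose removal leaves one more knapsack without a blocker. So the same count gives
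$$2q\,(D/4-d_1-\lambda_1)\le2(d+e).$$
Since $\Lambda\le0$, equation (7) gives $\lambda_1+d_1\le-10d$. Hence $e\ge qD/4$, which is $\Omega(g_0\log n)$ for large $\nu$. An algorithm with a smaller excess would return reward at least $W$ exactly when the formula is satisfiable. $\square$

## 9 Concluding Remarks

Although GMKP has no constant-ratio approximation unless P = NP, every instance can be solved in polynomial time to within $O(\log^2n)$ largest rewards, without exceeding any capacity. Unless P = NP, this is optimal up to a constant factor. When the group sizes and the ratio $c_{\max}/w_{\min}$ are bounded, as is natural in patient scheduling, the loss falls to $O(\log n)$ largest rewards.

The $\Omega(\log^2n)$ lower bound uses large groups, so it does not determine the best additive error for MKP. The algorithm is also theoretical: it uses the ellipsoid method, its constants are not optimized, and we have not tested it computationally.

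## Appendix A: Solving CLP-GMKP

The argument follows Karmarkar and Karp (1982) and Fleischer et al. (2011).

*Proof of Lemma 1:* Put $\eta=1/n$. Relax CLP-GMKP by replacing $z_l$ with $(1-\eta)z_l$ in the second family of constraints. The dual of the relaxed program minimizes $\sum_iu_i+\sum_lr_l$ over $u,r,\pi\ge0$, subject to
$$u_i\ge\sum_{j\in C}\pi_j\quad(i\in M,\ C\in\mathcal C_i),\qquad r_l+(1-\eta)\sum_{j\in G_l}\pi_j\ge p_l\quad(l\in K).$$

For an integer $t$, add the constraint that the objective is at most $t$, and run the ellipsoid method (Grötschel et al., 1988). To separate the first family, compute for each $i$ a $(1-\eta)$-approximate knapsack solution with profits $\pi$, and test its constraint. This takes polynomial time (Ibarra and Kim, 1975). There are two possible outcomes.

1. The method reaches a point at which no violation is found. Then $(u,r,(1-\eta)\pi)$ is feasible for the dual of CLP-GMKP, so $t\ge v^{LP}$.
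2. The method produces polynomially many constraints with no common solution. By duality, the relaxed program restricted to the corresponding configurations has value greater than $t$.

The second outcome occurs for $t=-1$, and the first for $t=\sum_lp_l$. Binary search finds an integer $t$ with the second outcome at $t$ and the first at $t+1$. The restricted program for $t$ then has value greater than $t\ge v^{LP}-1$.

Let $(x,z)$ be an optimal vertex of this program. Apart from bounds on variables it has $m+n$ constraints, so $x$ has at most $m+n$ positive entries. Adding the relaxed constraints of all items of weight at least $s$ gives (1). $\square$
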